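# THE RADIUS OF METRIC REGULARITY OF NONSMOOTH SEMI-INFINITE AND CONE CONSTRAINT SYSTEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cánovas, Dontchev, López and Parra showed that the radius of metric regularity of a linear semi-infinite system, taken with respect to linear perturbations, is the reciprocal of its regularity modulus. We prove this equality for every system in $\mathbb R^n$ formed by arbitrarily many inequalities $f(t,x)\ge b(t)$ with $f(t,\cdot)$ upper semicontinuous, finitely many continuous equations and a closed set constraint, the right-hand sides being measured in the supremum norm. No convexity, differentiability or Lipschitz continuity is needed.

This is a case of a theorem on closed-graph mappings $F:X\rightrightarrows Y$ between Banach spaces such that $F(x)-K\subset F(x)$ for a closed convex cone $K\ne Y$. We attach to $K$ a number $\gamma(K)\in[0,1]$. If $\gamma(K)>0$, and either $X$ is finite-dimensional or the graph is convex, we obtain an exact dual formula for the radius and the bounds
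$$\frac1{\operatorname{reg}F}\le\operatorname{rad}F\le\frac1{\gamma(K)\operatorname{reg}F}.$$
The constant is optimal for every cone.

**Key Words.** Semi-infinite programming, metric regularity, Eckart–Young theorem, cone constraints, nonsmooth analysis.

**AMS Subject Classification.** 90C34, 49J53, 49J52, 49K40.

## 1 Introduction

We study the smallest linear change of a constraint system that destroys its metric regularity, and the relation of its size to the regularity modulus.

Throughout, $X\neq\{0\}$ and $Y$ are real Banach spaces and $B_Y$ is the closed unit ball of $Y$. Points of $X\times Y$ are written $z=(x,y)$, with $\|z\|=\|x\|+\|y\|$. We put $\inf\emptyset=1/0=\infty$ and $1/\infty=0$.

A mapping $F:X\rightrightarrows Y$ is *metrically regular*, or simply *regular*, at $\bar z=(\bar x,\bar y)\in\operatorname{gph}F$ when, for some $\kappa>0$,
$$d(x,F^{-1}(y))\le\kappa\, d(y,F(x))\quad\text{for all }(x,y)\text{ near }\bar z. \tag{1.1}$$
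The *modulus* $\operatorname{reg}F(\bar z)$ is the infimum of such $\kappa$. If $\kappa>\operatorname{reg}F(\bar z)$, the definition gives the following property.

**(R)** For every $z\in\operatorname{gph}F$ near $\bar z$, the mapping $F$ is regular at $z$, and for each small $h\in Y$ there is $\xi\in X$ with $\|\xi\|\le\kappa\|h\|$ and $y+h\in F(x+\xi)$.

For a bounded linear operator $L:X\to Y$ let $z_L:=(x,y+Lx)$. We call $L$ *destabilizing* at $\bar z$ if $F+L$ is not regular at $\bar z_L$. The *radius* is
$$\operatorname{rad}F(\bar z):=\inf\{\|L\|\mid L\text{ is destabilizing at }\bar z\}.$$
Two known results will be used; both can be found in [3].

**Theorem 1.1** (Robinson–Ursescu). *When $\operatorname{gph}F$ is closed and convex, regularity of $F$ at $\bar z$ is equivalent to $\bar y\in\operatorname{int}F(X)$.*

**Theorem 1.2** (Dontchev–Lewis–Rockafellar). *If $\operatorname{gph}F$ is closed, then $\operatorname{rad}F(\bar z)\ge1/\operatorname{reg}F(\bar z)$. If moreover $X$ and $Y$ are finite-dimensional, then*
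$$\operatorname{rad}F(\bar z)=\frac1{\operatorname{reg}F(\bar z)}. \tag{1.2}$$

Equality (1.2) extends the Eckart–Young theorem on matrices. Ioffe [7] showed that it can fail in Hilbert space. It is restored, for continuous single-valued mappings [8] and in Asplund spaces [5], if nonlinear Lipschitz perturbations are admitted. Here all perturbations are linear. For these, (1.2) is known for closed sublinear mappings at the origin [3] and for a class of mappings with finite-dimensional range [13].

Our starting point is the paper of Cánovas, Dontchev, López and Parra [1] on the system
$$a(t)^{\mathsf T}x\ge b(t)\quad(t\in T),\qquad p(s)^{\mathsf T}x=q(s)\quad(s\in S), \tag{1.3}$$
where $x\in\mathbb R^n$, $T$ is compact Hausdorff, $a,b$ are continuous and $S$ is finite. They computed the modulus in terms of normalized combinations of active constraints [1, Corollary 2.5], and deduced (1.2) [1, Theorem 3.1].

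Linear and convex systems in Banach spaces were later treated in [2], [9] and [11]. The closest work is that of Ioffe and Sekiguchi [11]; see also [10, Section 5.4.2]. They call a mapping perfectly regular if its modulus is determined by its coderivative at the reference point, and derive (1.2) from perfect regularity of the mapping and of its rank-one perturbations. For convex graphs they verify this hypothesis under a weak\* compactness condition on the unit multipliers. Conditions of that kind also appear in the work of Mordukhovich and Nghia [14] on the modulus of Lipschitz cone constraints.

We prove (1.2) for the system
$$f(t,x)\ge b(t)\quad(t\in T),\qquad g(s,x)=q(s)\quad(s\in S),\qquad x\in\Omega, \tag{1.4}$$
under the following assumptions only.

**(H)** $T$ is a nonempty topological space, $S$ is a finite set disjoint from $T$, and $\Omega\subset\mathbb R^n$ is closed. Each $f(t,\cdot):\Omega\to[-\infty,\infty]$ is upper semicontinuous and each $g(s,\cdot):\Omega\to\mathbb R$ is continuous.

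The norm of $\mathbb R^n$ is arbitrary. The right-hand side $(b,q)$ ranges over $\mathcal C_b(T)\times\mathbb R^S$ with the supremum norm, where $\mathcal C_b(T)$ consists of the bounded continuous functions. A discrete $T$ gives $\ell_\infty(T)$. We denote by $\mathbf F(x)$ the set of all $(b,q)$ for which $x$ solves (1.4).

Linearization at the reference point cannot give such a result, even for smooth constraints.

**Example 1.3.** Let $T=[0,1]$, $S=\emptyset$, $\Omega=\mathbb R$, $\bar x=0$, $b(t)=-t$ and
$$f(0,x)=2x,\qquad f(t,x)=2x-t\sin(x/t)\quad(t>0).$$
The only active constraint is $2x\ge0$, which suggests modulus $1/2$ and radius $2$. In fact both equal $1$. The derivative of each $f(t,\cdot)$ is at least $1$, so the modulus is at most $1$. Now subtract $x$ from all constraints, fix a small $t_0>0$ and put $b'(t)=-|t-t_0|$. For $b'$, the point $0$ is feasible and the constraint $t_0$ is active with zero derivative. As $\|b'-b\|_\infty\le t_0$, property (R) fails for the perturbed system. Hence the radius is at most $1$, and Theorem 1.2 gives the claim. □

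What matters in (1.4) is that feasibility is preserved when $b$ is lowered. Let $K\ne Y$ be a closed convex cone and
$$K^+:=\{v\in Y^*\mid\langle v,y\rangle\ge0\text{ for all }y\in K\}.$$
We call $F:X\rightrightarrows Y$ a *$K$-system* if its graph is closed and $F(x)-K\subset F(x)$ for all $x$. Define
$$\gamma(K):=\sup\left\{\theta\ge0\ \middle|\ \begin{array}{l}\text{every sequence of unit vectors in }K^+\text{ has}\\ \text{a weak}^*\text{ cluster point of norm at least }\theta\end{array}\right\}. \tag{1.5}$$

Section 2 describes the destabilizing compact operators by multipliers. Section 3 shows that $1/\gamma(K)$ is the best upper bound for the product of radius and modulus among $K$-systems with $\dim X<\infty$ or with convex graph. The convex case with $\gamma(K)=1$ is essentially due to [11]. Our contribution is the nonconvex case, the bound for $\gamma(K)<1$, and the optimality for every cone. Section 4 returns to (1.4) and recovers the results of [1] quoted above.

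## 2 Metric regularity of cone constraint systems

In this section $F$ has closed graph and $\bar z\in\operatorname{gph}F$. The space $\mathcal C_b(T)$ is usually not Asplund, so we cannot rely on Fréchet normals to the graph. Instead we apply Ioffe's device of restriction to finite-dimensional subspaces [6] to the residual $d(y,F(x))$, whose use for describing normals to graphs goes back to Thibault [16].

**Definition 2.1.** For $\varepsilon>0$, let $M_F^\varepsilon(\bar z)$ be the set of $(u,v)\in X^*\times B_{Y^*}$ with the following property. For every finite-dimensional subspace $E\subset Y$ there is $z\in\operatorname{gph}F$ with $\|z-\bar z\|<\varepsilon$ and
$$\langle v,h\rangle-\langle u,\xi\rangle\le d(y+h,F(x+\xi))+\varepsilon(\|\xi\|+\|h\|)\quad\text{for all small }(\xi,h)\in X\times E. \tag{2.1}$$
These sets increase with $\varepsilon$. The set of *multiplier pairs* is $M_F(\bar z):=\bigcap_{\varepsilon>0}M_F^\varepsilon(\bar z)$.

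**Lemma 2.2.**

(i) *If $\kappa>\operatorname{reg}F(\bar z)$ and $\varepsilon$ is small, then $\|v\|\le\kappa\|u\|+\varepsilon(1+\kappa)$ for all $(u,v)\in M_F^\varepsilon(\bar z)$.*

(ii) *If $L$ is compact, $\varepsilon\le1$ and $(u,v)\in M_F^\varepsilon(\bar z)$, then $(u+L^*v,v)\in M_{F+L}^{c\varepsilon}(\bar z_L)$, where $c=\|L\|+4$.*

(iii) *If $(u_k,v_k)\in M_F^{\varepsilon_k}(\bar z)$ and $\varepsilon_k\to0$, then every cluster point of $(u_k,v_k)$ in the norm $\times$ weak\* topology lies in $M_F(\bar z)$.*

(iv) *If $F$ is a $K$-system and $(u,v)\in M_F^\varepsilon(\bar z)$, then $d(v,K^+)\le\varepsilon$.*

(v) *If $\operatorname{gph}F$ is convex, then $(u,v)\in M_F(\bar z)$ if and only if $\|v\|\le1$ and*
$$\langle v,y'-\bar y\rangle\le\langle u,x'-\bar x\rangle\quad\text{for all }(x',y')\in\operatorname{gph}F. \tag{2.2}$$

**Proof.** (i) Take $\varepsilon$ so small that (R) holds at all points of the graph within $\varepsilon$ of $\bar z$. For a unit vector $e$, use (2.1) with $E=\mathbb Re$, $h=te$ for small $t>0$, and the $\xi$ given by (R). This yields $\langle v,e\rangle\le\kappa\|u\|+\varepsilon(1+\kappa)$.

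(ii) Given $E$, add to it a finite $\varepsilon$-net of $L(B_X)$. The span $E'$ satisfies $d(L\xi,E')\le\varepsilon\|\xi\|$ for all $\xi$. Let $z$ correspond to $E'$ in Definition 2.1; then $\|z_L-\bar z_L\|<c\varepsilon$. For small $(\xi,h)\in X\times E$ choose $h'\in E'$ with $\|h'-(h-L\xi)\|\le\varepsilon\|\xi\|$. Then $\|h'\|\le\|h\|+(\|L\|+1)\|\xi\|$, and
$$\begin{aligned}
\langle v,h\rangle-\langle u+L^*v,\xi\rangle&\le\langle v,h'\rangle-\langle u,\xi\rangle+\varepsilon\|\xi\|\\
&\le d(y+h',F(x+\xi))+\varepsilon(2\|\xi\|+\|h'\|)\\
&\le d(y+h-L\xi,F(x+\xi))+c\varepsilon(\|\xi\|+\|h\|).
\end{aligned}$$
The last distance equals $d(y+Lx+h,(F+L)(x+\xi))$.

(iii) Let $(u,v)$ be a cluster point. Given $E$ and $\varepsilon$, choose $k$ with
$$\varepsilon_k+\|u_k-u\|+\|(v_k-v)|_E\|<\varepsilon .$$
The point $z$ that serves for $(u_k,v_k)$ and $E$ also serves for $(u,v)$.

(iv) For $e\in K$, take $E=\mathbb Re$, $\xi=0$ and $h=-te$ with small $t>0$. The distance in (2.1) vanishes, so $\langle v,e\rangle+\varepsilon\|e\|\ge0$. Thus $0$ minimizes $v+\varepsilon\|\cdot\|$ over $K$, and the convex sum rule gives $v\in K^++\varepsilon B_{Y^*}$.

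(v) Suppose $\|v\|\le1$ and (2.2) holds. For $y'\in F(\bar x+\xi)$ we have
$$\langle v,h\rangle-\langle u,\xi\rangle\le\langle v,\bar y+h-y'\rangle\le\|\bar y+h-y'\|,$$
which gives (2.1) with $z=\bar z$.

Conversely, let $(u,v)\in M_F(\bar z)$. The residual is convex, so (2.1) extends to all of $X\times E$. Given $(x',y')\in\operatorname{gph}F$, take $h=y'-\bar y$, $E=\mathbb Rh$ and $\xi=x'-x$. The distance in (2.1) is at most $\|y-\bar y\|<\varepsilon$. Letting $\varepsilon\to0$ we get (2.2). □

We use Ekeland's principle [4] in the following form. If $\psi$ is continuous and bounded below on a complete metric space $(Z,D)$ and $z'\in Z$, there is $z''\in Z$ with
$$\psi(z'')+D(z'',z')\le\psi(z')\qquad\text{and}\qquad\psi(z'')\le\psi(z)+D(z,z'')\quad\text{for all }z\in Z.$$
The next lemma is a version of the general regularity criterion; see [10].

**Lemma 2.3.** *Let $r,\alpha>0$ and $\operatorname{reg}F(\bar z)>1/r$. Then there are points $z_0\in\operatorname{gph}F$ arbitrarily close to $\bar z$ such that, for some $w\ne y_0$,*
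$$\|w-y_0\|\le\|w-y\|+r\|x-x_0\|+\alpha\|y-y_0\|\quad\text{for all }(x,y)\in\operatorname{gph}F. \tag{2.3}$$

**Proof.** There are $(x_k,w_k)\to\bar z$ with $d(w_k,F(x_k))<r\,d(x_k,F^{-1}(w_k))$. We may assume that the left side tends to $0$. Otherwise $d(\bar x,F^{-1}(w_k))$ stays away from $0$ along a subsequence, while $d(w_k,F(\bar x))\to0$, and we can replace $x_k$ by $\bar x$.

Choose $y_k\in F(x_k)$ so that $\eta_k:=\|w_k-y_k\|$ tends to $0$ and $\eta_k<r\,d(x_k,F^{-1}(w_k))$. Apply Ekeland's principle to $\|w_k-y\|$ on $\operatorname{gph}F$, with the metric $r\|x-x'\|+\alpha\|y-y'\|$ and the initial point $(x_k,y_k)$. We obtain $z_0$ satisfying (2.3) with $w=w_k$, and
$$r\|x_0-x_k\|+\alpha\|y_0-y_k\|\le\eta_k .$$
This inequality excludes $x_0\in F^{-1}(w_k)$, so $y_0\ne w_k$. It also places $z_0$ as close to $\bar z$ as we wish when $k$ is large. □

**Lemma 2.4.** *If $F$ is not regular at $\bar z$, then for every $\varepsilon>0$ there is a unit vector $v\in Y^*$ with $(0,v)\in M_F^\varepsilon(\bar z)$.*

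**Proof.** Put $\alpha=\varepsilon/6$. Take $z_0$ and $w$ from Lemma 2.3, with $r=\alpha$ and $\|z_0-\bar z\|<\varepsilon/2$. Let $I$ be the set of pairs $i=(E,\eta)$, where $E\subset Y$ is a finite-dimensional subspace and $\eta>0$. Direct $I$ by increasing $E$ and decreasing $\eta$. We proceed in three steps.

*Step 1. Smoothing along $E$.* Fix $i=(E,\eta)$ and a Euclidean norm $|\cdot|\ge\|\cdot\|$ on $E$, with inner product $(\cdot,\cdot)$. The function
$$\varphi(y):=\min_{p\in E}\Big\{\|w-y+p\|+\frac{|p|^2}{4\eta}\Big\}$$
is convex and $1$-Lipschitz on $Y$, and $\|w-y\|-\eta\le\varphi(y)\le\|w-y\|$. By (2.3), $z_0$ minimizes $\varphi(y)+\alpha\|z-z_0\|$ on $\operatorname{gph}F$ to within $\eta$. Ekeland's principle, with the metric $\alpha\|z-z'\|$, gives $z_i\in\operatorname{gph}F$ such that $\alpha\|z_i-z_0\|\le\eta$ and
$$\varphi(y_i)\le\varphi(y)+2\alpha\|z-z_i\|\quad\text{for all }z\in\operatorname{gph}F. \tag{2.4}$$
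Choose $v_i\in-\partial\varphi(y_i)$. Then $\|v_i\|\le1$, and $\varphi(w)=0$ implies
$$\langle v_i,w-y_i\rangle\ge\varphi(y_i)\ge\|w-y_i\|-\eta. \tag{2.5}$$
Let $p_i$ attain the minimum defining $\varphi(y_i)$. For $h\in E$, testing $\varphi(y_i+h)$ with $p_i+h$ gives
$$-\langle v_i,h\rangle\le\varphi(y_i+h)-\varphi(y_i)\le\frac{(p_i,h)}{2\eta}+\frac{|h|^2}{4\eta}.$$
The two linear forms must therefore agree on $E$, so that
$$\varphi(y_i+h)\le\varphi(y_i)-\langle v_i,h\rangle+\frac{|h|^2}{4\eta}\quad\text{for all }h\in E. \tag{2.6}$$

*Step 2. An estimate by the residual.* Let $(\xi,h)\in X\times E$ and $\delta:=d(y_i+h,F(x_i+\xi))$. For $y\in F(x_i+\xi)$, (2.4) gives
$$\varphi(y_i)\le\varphi(y_i+h)+(1+2\alpha)\|y-y_i-h\|+2\alpha(\|\xi\|+\|h\|).$$
Together with (2.6), this yields
$$\langle v_i,h\rangle\le(1+2\alpha)\delta+2\alpha(\|\xi\|+\|h\|)+\frac{|h|^2}{4\eta}.$$
For small $h$ the last term is at most $\alpha\|h\|$. If also $\delta\le\|h\|$, we conclude that
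$$\langle v_i,h\rangle\le\delta+5\alpha(\|\xi\|+\|h\|). \tag{2.7}$$
If $\delta>\|h\|$, then (2.7) follows from $\|v_i\|\le1$.

*Step 3. Passage to the limit.* Let $v$ be a weak\* cluster point of the net $(v_i)$. As $z_i\to z_0$, (2.5) gives $\langle v,w-y_0\rangle\ge\|w-y_0\|>0$. Hence $\|v\|=1$. Given a finite-dimensional $E_0$, choose $i=(E,\eta)$ with $E\supset E_0$, $\|z_i-z_0\|<\varepsilon/2$ and $\|(v-v_i)|_{E_0}\|\le\alpha$. Then (2.7) gives (2.1) for $(0,v)$, $E_0$ and $z=z_i$. □

A weak\* limit of these unit vectors, as $\varepsilon\to0$, may have a smaller norm. The number $\gamma(K)$ bounds the loss.

**Lemma 2.5.** *If $\|v_k\|\to\sigma>0$ and $d(v_k,K^+)\to0$, then $(v_k)$ has a weak\* cluster point of norm at least $\sigma\gamma(K)$.*

**Proof.** There are unit vectors $v_k'\in K^+$ with $\|v_k-\sigma v_k'\|\to0$. By (1.5) we can extract nested subsequences and find $e_j\in B_Y$ such that $\langle v_k',e_j\rangle>\gamma(K)-1/j$ along the $j$-th subsequence. Any cluster point $v'$ of the diagonal subsequence has $\|v'\|\ge\gamma(K)$, and $\sigma v'$ is a cluster point of $(v_k)$. □

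**Theorem 2.6.** *Assume one of the following:*

(a) *$F$ is regular at $\bar z$;*

(b) *$F$ is a $K$-system and $\gamma(K)>0$.*

*Then a compact operator $L$ is destabilizing at $\bar z$ if and only if*
$$(-L^*v,v)\in M_F(\bar z)\quad\text{for some }v\ne0. \tag{2.8}$$
*In case (b) one can take $\|v\|\ge\gamma(K)$. If (b) holds and $\operatorname{gph}F$ is convex, the same is true for every bounded $L$.*

**Proof.** If (2.8) holds, then $(0,v)\in M_{F+L}(\bar z_L)$ by Lemma 2.2(ii). By Lemma 2.2(i), $F+L$ is not regular at $\bar z_L$.

Conversely, let $L$ be destabilizing. Lemma 2.4 gives unit vectors $v_k$ with $(0,v_k)\in M_{F+L}^{1/k}(\bar z_L)$. Lemma 2.2(ii), applied to $F+L$ and $-L$, gives
$$(-L^*v_k,v_k)\in M_F^{c/k}(\bar z).$$
Since $L$ is compact, $L^*$ is weak\*-to-norm continuous on $B_{Y^*}$. By Lemma 2.2(iii), every weak\* cluster point $v$ of $(v_k)$ satisfies $(-L^*v,v)\in M_F(\bar z)$.

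In case (a), fix $\kappa>\operatorname{reg}F(\bar z)$. Lemma 2.2(i) gives $\liminf_k\|L^*v_k\|\ge1/\kappa$, so every cluster point is nonzero. In case (b), Lemmas 2.2(iv) and 2.5 provide a cluster point of norm at least $\gamma(K)$.

Finally, suppose (b) holds, the graph is convex and $L$ is bounded. Apply what has been proved to the $K$-system $F+L$ and the zero operator. By Lemma 2.2(v), $(0,v)\in M_{F+L}(\bar z_L)$ is equivalent to $(-L^*v,v)\in M_F(\bar z)$. □

**Corollary 2.7.** *Under (a) or (b), the infimum of the norms of the compact destabilizing operators equals*
$$\inf\{\|u\|/\|v\|\mid(u,v)\in M_F(\bar z),\ v\ne0\}.$$
*Operators of rank at most one give the same infimum.*

**Proof.** If (2.8) holds, then $\|L\|\ge\|L^*v\|/\|v\|$. Conversely, let $(u,v)\in M_F(\bar z)$ and $\langle v,e\rangle=1$. The operator $Lx=-\langle u,x\rangle e$ satisfies $-L^*v=u$, so it is destabilizing. Its norm is $\|u\|\,\|e\|$, and $\|e\|$ can be taken arbitrarily close to $1/\|v\|$. □

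## 3 Radius Theorem and Optimality of the Constant

We first show that rank-one operators of the expected size are destabilizing at nearby points.

**Lemma 3.1.** *Let $\operatorname{gph}F$ be closed, and suppose that $\dim X<\infty$ or that $\operatorname{gph}F$ is convex. If $\operatorname{reg}F(\bar z)>0$, there are points $z_k\to\bar z$ of the graph and operators $L_k$ of rank at most one, destabilizing at $z_k$, with*
$$\limsup_k\|L_k\|\le1/\operatorname{reg}F(\bar z).$$

**Proof.** Let $r>1/\operatorname{reg}F(\bar z)$ and $0<\alpha<1/2$. Take $z_0,w$ from Lemma 2.3 and put
$$e:=\frac{w-y_0}{\|w-y_0\|},\qquad C:=\{(x,\tau)\in X\times\mathbb R\mid y_0+\tau e\in F(x)\}.$$
By (2.3), $(x_0,0)$ is a local minimizer, on the closed set $C$, of the convex Lipschitz function
$$\psi(x,\tau)=-\tau+\alpha|\tau|+r\|x-x_0\|.$$
Hence $-\partial\psi(x_0,0)=rB_{X^*}\times[1-\alpha,1+\alpha]$ contains a normal to $C$ at $(x_0,0)$. If $C$ is convex, this is a normal in the sense of convex analysis, by the convex sum rule. If $\dim X<\infty$, it is a limit of Fréchet normals at points of $C$ tending to $(x_0,0)$; see [15, Theorem 8.15].

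In both cases we obtain $(x_1,\tau_1)\in C$, arbitrarily close to $(x_0,0)$, and $u\in X^*$, $\beta\in\mathbb R$ with $\|u\|\le r+\alpha$, $\beta\ge1-2\alpha$ and
$$\beta\tau-\langle u,\xi\rangle\le o(\|\xi\|+|\tau|)\quad\text{whenever }(x_1+\xi,\tau_1+\tau)\in C. \tag{3.1}$$

We claim that $Lx:=-\beta^{-1}\langle u,x\rangle e$ is destabilizing at $z_1:=(x_1,y_0+\tau_1e)$. If not, (R) for $F+L$ gives, for small $t>0$, vectors $\xi_t=O(t)$ with $y_1+te-L\xi_t\in F(x_1+\xi_t)$. This means
$$\big(x_1+\xi_t,\ \tau_1+t+\beta^{-1}\langle u,\xi_t\rangle\big)\in C.$$
Then (3.1) reads $\beta t\le o(t)$, which is false.

Since $\|L\|\le(r+\alpha)/(1-2\alpha)$, it remains to let $r\downarrow1/\operatorname{reg}F(\bar z)$ and $\alpha\downarrow0$, choosing $z_1$ ever closer to $\bar z$. □

The following is the main result.

**Theorem 3.2.** *Let $F:X\rightrightarrows Y$ be a $K$-system with $\gamma(K)>0$. Suppose that $\dim X<\infty$ or that $\operatorname{gph}F$ is convex. Then at every $\bar z\in\operatorname{gph}F$,*
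$$\operatorname{rad}F(\bar z)=\inf\{\|u\|/\|v\|\mid(u,v)\in M_F(\bar z),\ v\ne0\}, \tag{3.2}$$
*operators of rank at most one give the same radius, and*
$$\frac1{\operatorname{reg}F(\bar z)}\le\operatorname{rad}F(\bar z)\le\frac1{\gamma(K)\operatorname{reg}F(\bar z)}. \tag{3.3}$$
*If $\gamma(K)=1$, then*
$$\operatorname{rad}F(\bar z)=\frac1{\operatorname{reg}F(\bar z)}=\inf\{\|u\|\mid(u,v)\in M_F(\bar z),\ \|v\|=1\}, \tag{3.4}$$
*and the last infimum is attained when finite.*

**Proof.** If $\dim X<\infty$, all operators are compact. If the graph is convex, the last assertion of Theorem 2.6 applies. In both cases (2.8) describes all destabilizing operators. Formula (3.2) and the assertion on ranks now follow as in Corollary 2.7.

Put $\gamma=\gamma(K)$ and $r=1/\operatorname{reg}F(\bar z)$. The first inequality in (3.3) is Theorem 1.2. If $r=\infty$, it implies the remaining assertions, in view of (3.2).

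Let $r<\infty$, and take $z_k$ and $L_k$ from Lemma 3.1. Theorem 2.6 at $z_k$ gives
$$(u_k,v_k)\in M_F(z_k),\qquad u_k=-L_k^*v_k,\qquad\gamma\le\|v_k\|\le1.$$
By Lemma 2.2(iv), $v_k\in K^+$. Passing to a subsequence, assume $\|v_k\|\to\sigma\ge\gamma$. Then $\limsup_k\|u_k\|\le r\sigma$. By Lemma 2.5 and weak\* compactness, a subnet of $(u_k,v_k)$ converges weak\* to a pair $(u,v)$ with
$$\|u\|\le r\sigma,\qquad\gamma\sigma\le\|v\|\le1. \tag{3.5}$$

We check that $(u,v)\in M_F(\bar z)$. If $\dim X<\infty$, the first components converge in norm. Moreover, $M_F(z_k)\subset M_F^{\varepsilon_k}(\bar z)$ for $\varepsilon_k=\|z_k-\bar z\|+1/k$, so Lemma 2.2(iii) applies. If the graph is convex, Lemma 2.2(v) gives
$$\langle v_k,y'-y_k\rangle\le\langle u_k,x'-x_k\rangle\quad\text{for all }(x',y')\in\operatorname{gph}F.$$
The functionals are bounded and $z_k\to\bar z$ in norm, so (2.2) holds in the limit.

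By (3.2) and (3.5), $\operatorname{rad}F(\bar z)\le r/\gamma$. If $\gamma=1$, then $\sigma=\|v\|=1$ and $\|u\|\le r$. Together with (3.2) and (3.3), this proves (3.4) and the attainment. □

The next theorem shows that the constant in (3.3) cannot be lowered, and that the alternative of finite dimension or convexity cannot be dropped. Both statements hold for each individual cone.

**Theorem 3.3.** *Let $X\ne\{0\}$ and let $K\neq Y$ be a closed convex cone.*

(i) *For each $\theta>\gamma(K)$ there is a $K$-system with convex graph such that $\operatorname{reg}F(0)=1$ and $\operatorname{rad}F(0)\ge1/\theta$.*

(ii) *If $\dim X=\infty$, there is a $K$-system such that $\operatorname{reg}F(0)=1$ and $\operatorname{rad}F(0)=\infty$.*

**Proof.** (i) Choose unit vectors $v_k\in K^+$ all of whose weak\* cluster points have norm less than $\theta$. For each $y$, the number $\limsup_k\langle v_k,y\rangle$ is the value at $y$ of some cluster point. Thus
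$$\limsup_k\langle v_k,y\rangle\le\theta\|y\|\quad\text{for all }y\in Y. \tag{3.6}$$
Fix a unit vector $u\in X^*$ and define
$$\pi(y):=\sup_k\{\langle v_k,y\rangle-1/k\},\qquad F(x):=\{y\mid\pi(y)\le\langle u,x\rangle\}.$$
This is a $K$-system with convex graph, and $\pi(0)=0$. As $\pi$ is $1$-Lipschitz,
$$d(x,F^{-1}(y))=[\pi(y)-\langle u,x\rangle]_+\le d(y,F(x)).$$
On the other hand, $d(y,F(0))\le\|y\|$ and $\sup_{\|y\|\le t}\pi(y)=t$ for all $t>0$. Hence $\operatorname{reg}F(0)=1$.

Let $\theta\|L\|<1$. Choose a unit vector $x$ and a number $c$ with $\theta\|L\|<c<\langle u,x\rangle$. By (3.6), $\langle v_k,-Lx\rangle\le c$ for all but finitely many $k$. For the exceptional $k$ and small $t>0$ we have $\langle v_k,-tLx\rangle-1/k\le0$. Therefore
$$\pi(-tLx)\le ct<\langle u,tx\rangle,$$
and $0\in\operatorname{int}(F+L)(tx)$. By Theorem 1.1, $L$ is not destabilizing.

(ii) Riesz's lemma gives unit vectors $u_k\in X^*$ with $\|u_j-u_k\|\ge1/2$ for $j\ne k$. Fix a unit vector $v\in K^+$. For a bounded operator $L$ put
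$$\phi_L(x):=\sup_k\{\langle u_k+L^*v,x\rangle-1/k\},$$
and define the $K$-system $F(x):=\{y\mid\langle v,y\rangle\le\phi_0(x)\}$. Then
$$(F+L)(x)=\{y\mid\langle v,y\rangle\le\phi_L(x)\}.$$
At most one $k$ satisfies $\|u_k+L^*v\|<1/4$. So $c:=\inf_{k>k_0}\|u_k+L^*v\|\ge1/4$ for some $k_0$.

Let $\tilde\phi\le\phi_L$ be the same supremum taken over $k>k_0$. It is continuous and vanishes at $0$, where the finitely many omitted affine functions are negative. Hence $\tilde\phi=\phi_L$ near $0$. For $x$ near $0$ and all $t>0$ it follows that
$$\sup_{\|\xi\|\le t}\phi_L(x+\xi)\ge\sup_{\|\xi\|\le t}\tilde\phi(x+\xi)\ge\phi_L(x)+ct.$$
For such $x$ and all $y$, therefore,
$$d(x,(F+L)^{-1}(y))\le c^{-1}[\langle v,y\rangle-\phi_L(x)]_+=c^{-1}d(y,(F+L)(x)).$$
Thus no $L$ is destabilizing. For $L=0$ we have $c=1$, so $\operatorname{reg}F(0)\le1$. Equality holds because $\phi_0(x)\le\|x\|$ gives $d(0,F^{-1}(y))\ge[\langle v,y\rangle]_+=d(y,F(0))$. □

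Combining the two theorems, we obtain

**Corollary 3.4.** *Fix $X\ne\{0\}$ and a closed convex cone $K\ne Y$. Then*
$$\sup\ \operatorname{rad}F(\bar z)\cdot\operatorname{reg}F(\bar z)=\frac1{\gamma(K)},$$
*where the supremum runs over $K$-systems with convex graph and points with $0<\operatorname{reg}F(\bar z)<\infty$. Without convexity, the supremum is the same if $\dim X<\infty$ and is infinite otherwise. In particular, (1.2) holds for all $K$-systems on $\mathbb R^n$ if and only if $\gamma(K)=1$.*

**Example 3.5.** If $\|e\|\le1$ and $e+\tau B_Y\subset K$, then $\langle v,e\rangle\ge\tau$ for all unit vectors $v\in K^+$. This inequality passes to cluster points, so
$$\gamma(K)\ge\tau. \tag{3.7}$$
Thus $\gamma(K)>0$ for every cone with nonempty interior. Here are some exact values.

(a) Let $Y$ consist of the bounded continuous functions from $T$ to the bounded self-adjoint operators on a Hilbert space, with the supremum of the operator norm. For the pointwise positive semidefinite cone, take for $e$ the constant identity to get $\gamma(K)=1$.

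(b) Let $Y=\mathcal C^m[0,1]$ with $m\ge1$, or $Y=H^1(0,1)$, with any equivalent norm, and let $K$ be the nonnegative functions. Each $v\in K^+$ satisfies $|\langle v,y\rangle|\le\langle v,\mathbf 1\rangle\|y\|_\infty$, and $B_Y$ is totally bounded for $\|\cdot\|_\infty$. So the weak\* and norm topologies agree on bounded subsets of $K^+$, and $\gamma(K)=1$.

(c) Let $K=\{(\tau,h)\mid\tau\ge\|h\|\}$ in the Hilbert space $\mathbb R\times H$, where $\dim H=\infty$. Then $\gamma(K)=1/\sqrt2$. Use $e=(1,0)$ for the lower bound, and $v_k=(1,h_k)/\sqrt2$ with orthonormal $h_k$ for the upper bound. The optimal constant in (3.3) is $\sqrt2$. □

## 4 Nonsmooth semi-infinite constraints

We return to system (1.4). For $x\in\Omega$ the residual in Definition 2.1 is
$$d((b,q),\mathbf F(x))=\max\Big\{\sup_{t\in T}[b(t)-f(t,x)]_+,\ \max_{s\in S}|q(s)-g(s,x)|\Big\},$$
and it is infinite for $x\notin\Omega$. We write functionals on $\mathcal C_b(T)\times\mathbb R^S$ as $v=(\lambda,\mu)$, and denote the dual norm of $\mathbb R^n$ by $\|\cdot\|_*$. For $\bar z=(\bar x,(b,q))\in\operatorname{gph}\mathbf F$, set
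$$\Lambda(\bar z):=\Big\{(u,\lambda,\mu)\ \Big|\ (u,(\lambda,\mu))\in M_{\mathbf F}(\bar z),\ \lambda\ge0,\ \langle\lambda,\mathbf 1\rangle+\sum_{s\in S}|\mu(s)|=1\Big\}.$$

**Theorem 4.1.** *Under* (H), *at every $\bar z\in\operatorname{gph}\mathbf F$,*
$$\operatorname{rad}\mathbf F(\bar z)=\frac1{\operatorname{reg}\mathbf F(\bar z)}=\inf\{\|u\|_*\mid(u,\lambda,\mu)\in\Lambda(\bar z)\}. \tag{4.1}$$
*If this value is finite, the infimum is attained at some $(\bar u,\lambda,\mu)$. The radius is then attained by*
$$Lx=-(\bar u^{\mathsf T}x)\,(\mathbf 1,\sigma),$$
*where $\sigma\in\{-1,1\}^S$ satisfies $\sigma(s)\mu(s)=|\mu(s)|$ for all $s$.*

**Proof.** By (H) the graph of $\mathbf F$ is closed. So $\mathbf F$ is a $K$-system for $K=\{(b,0)\mid b\ge0\}$. The cone $K^+$ consists of the pairs $(\lambda,\mu)$ with $\lambda\ge0$, and on it
$$\|(\lambda,\mu)\|=\langle\lambda,\mathbf 1\rangle+\sum_{s\in S}|\mu(s)|.$$
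The right side is weak\* continuous and $K^+$ is weak\* closed, so $\gamma(K)=1$. By Lemma 2.2(iv), $\Lambda(\bar z)$ is exactly the set of multiplier pairs with $\|v\|=1$. Theorem 3.2 gives (4.1) and the attainment of the infimum. Finally, $\|L\|=\|\bar u\|_*$ and $-L^*(\lambda,\mu)=\bar u$, so $L$ is destabilizing by Theorem 2.6. □

The optimal perturbation thus has the form found in [1] for linear data.

For the linear system (1.3), Lemma 2.2(v) shows that $(u,\lambda,\mu)\in\Lambda(\bar z)$ precisely when $\lambda$ is a nonnegative Radon measure, $\lambda(T)+\sum_s|\mu(s)|=1$, and
$$\binom{u}{u^{\mathsf T}\bar x}=\int_T\binom{a(t)}{b(t)}\,d\lambda(t)+\sum_{s\in S}\mu(s)\binom{p(s)}{q(s)}.$$
The barycenter of a probability measure on a compact subset of $\mathbb R^{n+1}$ lies in the convex hull of that set. Hence $\lambda$ may be replaced by a finitely supported measure without changing $u$. In this case (4.1) is Corollary 2.5 and Theorem 3.1 of [1].

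Theorem 2.6 identifies all destabilizing operators for (1.4), so it also handles perturbations confined to certain constraints or variables. Write $Lx=c(\cdot)^{\mathsf T}x$, where $c:T\cup S\to\mathbb R^n$ is bounded and continuous on $T$. Let $U=-U\subset\mathbb R^n$ be nonempty, compact and convex, and let $\omega:T\cup S\to[0,\infty)$ be bounded and continuous on $T$. Call $L$ *admissible* if $c(i)\in\omega(i)U$ for all $i\in T\cup S$. The following is an analogue of the rank-one reduction of Lewis [12], which concerns positively homogeneous mappings in finite dimensions.

**Corollary 4.2.** *Under* (H), *the following are equivalent:*

(i) *some admissible operator is destabilizing at $\bar z$;*

(ii) *there is $(u,\lambda,\mu)\in\Lambda(\bar z)$ with $u\in mU$, where $m=\langle\lambda,\omega|_T\rangle+\sum_s|\mu(s)|\,\omega(s)$;*

(iii) *some admissible operator of rank at most one is destabilizing at $\bar z$.*

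**Proof.** (i)⇒(ii): Theorem 2.6 gives $(u,\lambda,\mu)\in\Lambda(\bar z)$ with $u=-L^*(\lambda,\mu)$. Since $\lambda\ge0$ and $U=-U$, we have $u^{\mathsf T}x\le m\max_{u'\in U}u'^{\mathsf T}x$ for all $x$. By separation, $u\in mU$.

(ii)⇒(iii): Write $u=mu_0$ with $u_0\in U$. Put $c(t)=-\omega(t)u_0$ and $c(s)=-\operatorname{sign}(\mu(s))\,\omega(s)u_0$. Then $-L^*(\lambda,\mu)=u$, and Theorem 2.6 applies.

The implication (iii)⇒(i) is immediate. □

We close by showing that constants $\gamma(K)<1$ arise, and are optimal, already for linear systems of the form (1.3) once the supremum norm is weighted.

**Proposition 4.3.** *Let $(T,d)$ be a compact metric space, and let $w:T\to(0,\infty)$ be upper semicontinuous with $\inf w>0$. Let $w_*$ be its largest lower semicontinuous minorant. Give $\mathcal C(T)$ the norm $\|y\|=\sup_tw(t)|y(t)|$, and let $K$ be the nonnegative functions. Then*
$$\gamma(K)=\inf_{t\in T}\frac{w_*(t)}{w(t)},$$
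*and the constant in (3.3) is optimal among linear inequality systems in one variable. In particular, (1.2) holds in this norm for all systems (1.3) with $S=\emptyset$ if and only if $w$ is continuous.*

**Proof.** Denote the infimum by $\theta>0$, so that $\theta w\le w_*$. By Hahn's insertion theorem, a continuous function can be placed between an upper semicontinuous function and a lower semicontinuous majorant of it. So there is a continuous $w_0$ with $\theta w\le w_0\le w_*\le w$. The function $e=\theta/w_0$ has $\|e\|\le1$, and $\|y\|\le\theta$ implies $|y|\le e$. By (3.7), $\gamma(K)\ge\theta$.

Fix $t_0\in T$ and consider, at $\bar x=0$, the system
$$x\ge b(t):=-d(t,t_0)\qquad(t\in T).$$
Let $Lx=xc$ with $c\in\mathcal C(T)$. If $c(t_0)\ne-1$, a small $x$ with the sign of $1+c(t_0)$ satisfies all perturbed inequalities strictly. Such an $L$ is not destabilizing, by Theorem 1.1. So the system is regular and $\operatorname{rad}\mathbf F(\bar z)\ge w(t_0)$.

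Next let $\beta>w_*(t_0)$ and $0<\tau<1$. The open set $\{w<\beta\}$ contains a point $t_1$ with $d(t_1,t_0)\le\tau^2$. Choose a continuous $h:T\to[0,\tau]$ that vanishes outside this set and has $h(t_1)=\tau$. Then
$$d(0,\mathbf F^{-1}(b+h))\ge\tau-\tau^2,\qquad d(b+h,\mathbf F(0))\le\|h\|\le\beta\tau.$$
Letting $\tau\to0$ and $\beta\downarrow w_*(t_0)$ gives $\operatorname{reg}\mathbf F(\bar z)\ge1/w_*(t_0)$. With (3.3), we arrive at
$$\frac{w(t_0)}{w_*(t_0)}\le\operatorname{rad}\mathbf F(\bar z)\cdot\operatorname{reg}\mathbf F(\bar z)\le\frac1{\gamma(K)}\le\frac1\theta .$$
The supremum of the left side over $t_0$ is $1/\theta$, which proves the formula and the optimality. Finally, $\theta=1$ exactly when $w=w_*$, that is, when $w$ is continuous. □
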